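# Gradient Descent Interpolates Noisy Data and Generalizes Beyond Every Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

A global convergence guarantee for a neural network is most useful if the minimum that is reached predicts well, and does so because the network has learned features. We prove such a guarantee for unmodified gradient descent on a randomly initialized two-layer network with a bounded even activation. The inputs are Gaussian in dimension $d$, and the labels follow an arbitrary noisy multi-index model. For a suitable output scale and polynomial width, the squared loss converges to zero at a linear rate. The limiting network fits the noise exactly, yet on fresh inputs it approaches the best even quadratic predictor. For single-index models and for XOR, $d^{1+\gamma}$ samples suffice for any small $\gamma>0$. Every kernel method needs order $d^2$ samples to learn the same predictor.

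## 1 Introduction

Kawaguchi and Sun (2021) asked for a training method with three properties. It should provably reach a global minimum, learn a representation, and generalize. Their two-phase algorithm runs any optimizer, perturbs the weights, and then trains in a way that preserves the rank of the neural tangent kernel (NTK). This proves the first property. The second is permitted but not proved, and the third is supported by experiments. They left the generalization theory of learned tangent kernels as a future direction.

The three properties are hard to obtain together when the labels are noisy. A global minimum then fits the noise, so the analysis cannot stop once the signal has been found. It must also show that memorization leaves the learned features intact.

We prove that plain gradient descent has all three properties in a standard model of feature learning. It needs no second phase, perturbation, regularization, early stopping, or fresh samples. Our contributions are as follows.

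- We prove linear convergence to zero training loss with polynomial width and polynomially many steps, for sample sizes $d\ll n\ll d^2$.
- We identify the limiting function on fresh inputs. For noisy phase retrieval and noisy XOR, the interpolating network approaches the Bayes risk with $n=d^{1+\gamma}$.
- We show that the NTK grows by a diverging factor in the direction of the target. No fixed kernel learns the target at these sample sizes.

The result is limited to one hidden layer, fixed output weights, and Gaussian inputs. It does not cover the deep architectures considered by Kawaguchi and Sun.

## 2 Related work

**Lazy training.** Global convergence is well understood when the NTK stays nearly constant (Jacot et al. 2018; Chizat et al. 2019; Oymak and Soltanolkotabi 2020; Bombari et al. 2022). For $d\ll n\ll d^2$, interpolation in this regime is harmless, but only the affine part of the target is learned (Ghorbani et al. 2021; Montanari and Zhong 2022).

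**Convergence beyond lazy training.** The general mean-field results of Chizat and Bach (2018) and Petit et al. (2026) assume that the flow converges. So does the infinite-width result of Chen et al. (2025). Chen et al. (2022) obtain linear rates for linearly independent inputs or a frozen embedding. Tsipory et al. (2026) obtain rates for Langevin dynamics. These guarantees concern the training objective.

**Separations from kernels.** Networks provably outperform kernels under randomized, layerwise, or online training (Bai and Lee 2020; Damian et al. 2022; Glasgow 2024). Plain or projected gradient descent has been analyzed for noiseless targets (Chen et al. 2019; Mahankali et al. 2023). These analyses do not follow the network to a minimum that fits label noise.

**Benign overfitting.** Harmless interpolation was established for linear regression by Bartlett et al. (2020). For networks that learn features, the closest results treat cluster models with $d\gg n$ (Frei et al. 2022; Xu et al. 2024). For $n$ proportional to $d$, Montanari and Urbani (2025) use dynamical mean field theory to predict that prolonged training can undo learned features.

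**Relation to this paper.** To our knowledge, no earlier result shows that plain gradient descent with $n\gg d$ interpolates noisy labels while learning a target that kernels cannot learn. We use three known ideas:

- A high-dimensional kernel is close to a low-degree kernel plus a multiple of the identity (El Karoui 2010; Ghorbani et al. 2021).
- The second-order Taylor term of a network represents low-rank quadratics efficiently (Bai and Lee 2020).
- In quadratic parametrizations, the integrated residual is logarithmic in the growth of the weights (Woodworth et al. 2020).

## 3 Model

Let $(x_i,y_i)_{i=1}^n$ be independent copies of $(x,y)\in\mathbb R^d\times\mathbb R$. The network and its training loss are
$$f(x,w)=\frac\beta m\sum_{j=1}^m a_j\sigma(w_j\cdot x),\qquad \mathcal L(w)=\frac1{2n}\sum_{i=1}^n\big(y_i-f(x_i,w)\big)^2 .$$
The output scale $\beta$ does not depend on the width $m$.

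For $s,s'\in\mathbb R^n$, write $\langle s,s'\rangle_n=n^{-1}\sum_is_is_i'$, with norm $|s|_n$. We identify a function of $(x,y)$ with its vector of training values. The normalized NTK matrix is
$$\mathbf K(w)_{il}=\frac{\beta}{nm}\sum_ja_j^2\,\sigma'(w_j\cdot x_i)\,\sigma'(w_j\cdot x_l)\;x_i\cdot x_l .$$

## 4 Algorithm

Fix $\gamma>0$. Draw $w_j^0\sim N(0,I_d/d)$. Let $a_j$ be a standard normal variable clipped to $[-A,A]$, where $A=\sqrt{\gamma\log d}$. All draws are independent. The output weights stay fixed, and the hidden weights follow full-batch gradient descent with a constant step size:
$$w^{p+1}=w^p-\eta\,\frac m\beta\,\nabla\mathcal L(w^p),\qquad p=0,1,2,\dots$$

## 5 Theoretical analysis

All proofs are in the Appendix.

### 5.1 Assumptions

**Assumption 1 (Multi-index data).** The input is $x\sim N(0,I_d)$. There is a subspace $U$ of dimension at most $B$ such that $(P_Ux,y)$ is independent of $P_{U^\perp}x$. Moreover, $\mathbb E\exp(|y|^{1/B})\le B$.

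**Assumption 2 (Activation).** The function $\sigma$ is even and $C^3$. It and its first three derivatives are bounded. For $G\sim N(0,1)$, we have $\sigma_2:=\mathbb E\sigma''(G)\ne0$.

Examples are $\cos z$ and $e^{-z^2/2}$. The algorithm does not know $U$.

For a symmetric matrix $Q$, put $\phi[Q](x)=\frac12(x^\top Qx-\operatorname{tr}Q)$. Define
$$H=\mathbb E[y(xx^\top-I)],\qquad F^*=\mathbb Ey+\phi[H].$$
Then $F^*$ is the best predictor of $y$ among even polynomials of degree at most two. The matrix $H$ is supported on $U$. Let $k\ge1$ be such that $H$ has at most $k$ positive and at most $k$ negative eigenvalues.

### 5.2 Global convergence and generalization

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $0<\gamma\le 1/(2k)$. There are $c,C>0$, depending only on $B,k,\sigma,\gamma$, such that the following holds for every $C'\ge C$ and all sufficiently large $d$. Put $\theta=\beta d/n$ and $\Lambda=\theta^{-1}\log d$. Assume*
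$$d^{2-1/k+\gamma}\le n\le d^{2-\gamma},\qquad d^{-c}\le\theta\le1,\qquad d^C\le m\le d^{C'},\qquad 0<\eta\le d^{-C}.$$
*Then, with probability at least $1-d^{-c}$:*

1. *(Global convergence) The iterates converge to a point $w^\infty$ with zero loss, and for all $p$,*
$$\mathcal L(w^p)\le \exp\!\big(-\eta p/(4\Lambda^{13})\big)\,\mathcal L(w^0).$$
2. *(Generalization) The limit satisfies*
$$\|f(\cdot,w^\infty)-F^*\|_{L^2(N(0,I_d))}\le C\theta\sqrt{\log d}.$$
3. *(Learned kernel) With $\phi=\phi[H]$,*
$$\langle\phi,\mathbf K(w^0)\phi\rangle_n\le C\theta,\qquad \langle\phi,\mathbf K(w^\infty)\phi\rangle_n\ge|\sigma_2|\operatorname{tr}|H|^3-C\theta\sqrt{\log d}.$$

Since the loss at $w^\infty$ is zero, the limit is a global minimum over both layers. Taking $\theta=d^{-c}$ makes the error in part 2 polynomially small. If $H$ has constant size, the kernel in part 3 then grows by a polynomial factor.

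### 5.3 Comparison with kernel methods

A kernel method returns a predictor in the span of $n$ functions determined by the training inputs. The following is an instance of a standard dimension argument (Kamath et al. 2020).

**Proposition 1.** *Rotate the target by a uniformly random orthogonal matrix. Let $\hat f$ lie in a space of dimension at most $n$ that may depend on the inputs, but not on the labels or the rotation. Then, with $N=d(d+1)/2-1\ge n$,*
$$\mathbb E\|\hat f-F^*\|_{L^2}^2\ge\tfrac12(1-n/N)(1-2k/d)\|H\|_F^2.$$

Since $\|\phi[H]\|^2_{L^2}=\frac12\|H\|_F^2$, kernels learn a vanishing fraction of $\phi[H]$ throughout the range of Theorem 1.

### 5.4 Examples

Both examples have $k=1$, so $n=d^{1+\gamma}$ suffices. Take $\theta=o(1/\sqrt{\log d})$.

*Noisy phase retrieval.* Let $y=(v\cdot x)^2+\text{noise}$, with $|v|=1$ and independent centered Gaussian noise of constant variance. Then $F^*=\mathbb E[y\mid x]$. The network fits every label, and its excess risk tends to zero.

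*Noisy XOR.* Let $y=\operatorname{sign}((u\cdot x)(v\cdot x))$ with $u,v$ orthonormal, and flip each label with fixed probability $\pi_0<1/2$. Then $F^*=\frac2\pi(1-2\pi_0)(u\cdot x)(v\cdot x)$. The network has zero training error, and its test error tends to the Bayes error $\pi_0$.

## 6 Proof idea and key challenges

**Two time scales.** The initial kernel memorizes each residual at a rate $\mu\asymp\theta$. Meanwhile, the quadratic part $Q_t$ of the residual amplifies the signal coordinates of the neurons exponentially in $\int Q_t\,dt$. These coordinates start at size $d^{-1/2}$ and must stay small, so the integral is $O(\sqrt{\log d})$. The amount of signal that is memorized instead of learned is $\mu\int Q_t\,dt$. This gives the bound in part 2.

**Unstable directions.** The errors of a natural approximation can be much larger than $d^{-1/2}$, so we cannot track the amplified coordinates. Instead, we build a reference trajectory that takes these coordinates from the true trajectory. An energy estimate controls the remaining coordinates. A volume argument shows that amplification takes place.

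**Individual samples.** Mean-square estimates do not rule out a few training points with huge residuals, and such points could obstruct exact convergence. Because $\sigma$ is even, each neuron is an odd function of its initial weight. Gaussian concentration then controls its effect on every sample, unless the neuron is strongly amplified. Strong amplification requires a large output weight, and such neurons are rare.

## 7 Conclusion

For two-layer networks on multi-index data, gradient descent can reach a global minimum, learn a representation, and generalize, with no change to the algorithm. Three questions remain open: learning components of higher degree, reaching nearly linear sample size when $k>1$, and extending the result to deep networks.

# Appendix

We first collect facts about the data. We then prove the theorem for gradient flow at infinite width, and transfer it to gradient descent at finite width.

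## A. Notation and preliminary lemmas

Replacing $(\sigma,a)$ by $(-\sigma,-a)$ if needed, assume $\sigma_2>0$. Enlarge $U$ so that $H=H_+-H_-$, with $H_\pm\succeq0$ supported on orthogonal $k$-dimensional subspaces $V_\pm\subset U$. Let $\varepsilon=y-F^*(x)$, so that $\mathbb E\varepsilon=0$ and $\mathbb E[\varepsilon xx^\top]=0$. Set
$$\kappa=n/d,\qquad \bar a=\mathbb Ea^2,\qquad\sigma_*^2=\mathbb E\sigma'(G)^2,\qquad\mu=\theta\bar a\sigma_*^2,$$
$$h=d^{-\gamma/5},\qquad\nu=d^{-\gamma^3/100},\qquad T=\Lambda^{15}.$$
Then $\beta=\theta\kappa$, and both $\kappa^{-1/2}$ and $\sqrt{\kappa/d}$ are at most $d^{-\gamma/2}$.

Constants $C$ depend only on $B,k,\sigma,\gamma$. We write $X\lesssim Y$ if $X\le C\Lambda^CY$, and $X=\tilde O(Y)$ if $|X|\lesssim Y$. In particular $T\lesssim1$ and $\kappa\lesssim\beta$. The constant $c$ of Theorem 1 is chosen last, so that every hidden factor is less than $\nu^{-1/10}$.

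A statement about $w^0\sim N(0,I/d)$ holds *typically* if it fails with probability $e^{-\Omega(\log^2d)}$. All integrands below have polynomially bounded second moments. Atypical events therefore contribute less than any power of $d$, and we omit them.

For $s\in\mathbb R^n$, let
$$g_s(w)=\frac1n\sum_is_i\,\sigma(w\cdot x_i).$$
The map $\nabla g_s$ is odd. Let $D(w)$ be the distance from $w$ to the unit sphere of $U^\perp$, and let $W_\varrho=\{D\le\varrho\}$. Typically $D(w^0)\lesssim d^{-1/2}$. Let $X$ be the data matrix and $X_I$ its rows in $I$.

**Lemma 1.** *With probability at least $1-d^{-\gamma/4}$, the following hold. Here $Q$ is any symmetric matrix supported on $U$.*

**(a)** *We have $|x_i|^2/d=1+\tilde O(d^{-1/2})$, $|x_i\cdot x_l|\lesssim\sqrt d$ for $i\neq l$, and $|P_Ux_i|+|y_i|\lesssim1$. Also $|y|_n+|\varepsilon|_n\le C$, $|\phi[Q]|_n\le C\|Q\|$, $\|X\|^2\le Cn$, and $\|X_I\|^2\le C(d+|I|\log d)$ for all $I$.*

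**(b)** *For all $v,s,w$,*
$$\frac1n\sum_i(v\cdot x_i)^2\,\mathbf 1\{|v\cdot x_i|>|v|\log d\}\le\frac{C|v|^2}\kappa,\qquad\|\nabla^2g_s(w)\|\le C\Big(|s|_n\log^2d+\frac{|s|_\infty}\kappa\Big).$$
*The maps $P_U\nabla g_s$ and $P_U\nabla^2g_sP_U$ are $\tilde O(|s|_n)$-Lipschitz.*

**(c)** *If $s=c_0+c_1\varepsilon+\phi[Q]$, then for all $w$,*
$$\|\nabla^2g_s(w)-\sigma_2Q\|\lesssim|c_0|+(|c_1|+\|Q\|)\big(\kappa^{-1/2}+D(w)\big).$$

**(d)** *Let $b_i=\mathbb E_{w^0}[(w^0\cdot x_i)\sigma'(w^0\cdot x_i)]$. For all $s,s'$,*
$$\mathbb E_{w^0}[\nabla g_s(w^0)\cdot\nabla g_{s'}(w^0)]=\frac{\sigma_*^2}\kappa\langle s,s'\rangle_n+\langle b,s\rangle_n\langle b,s'\rangle_n+O\Big(\frac h\kappa|s|_n|s'|_n\Big).$$
*Moreover $b_i=\sigma_2+\tilde O(d^{-1/2})$, $|\langle b,\varepsilon\rangle_n|\lesssim n^{-1/2}$, and $|\langle b,\phi[Q]\rangle_n|\lesssim\|Q\|n^{-1/2}$.*

*Proof.* Part (a) follows from standard tail bounds, with a union bound over $I$.

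(b) Let $|v|=1$, and let $I$ be the set in the indicator. Then $|I|\log^2d\le C(d+|I|\log d)$, which gives $\|X_I\|^2\le Cd$. This is the first bound. The second follows by splitting $\sum_i|s_i|(v\cdot x_i)^2$ according to $I$. For the last claim, each coordinate has gradient $n^{-1}X^\top s'$ with $|s'_i|\lesssim|s_i|$.

(c) The constant term and the case $|w|>2$ follow from (b). By linearity, it remains to treat $\varepsilon$ and a bounded number of functions $\phi[Q]$. For a unit vector $v$, truncate $s$ at $\log^Cd$ and $(v\cdot x)^2$ at $\log^2d$. By (b), this changes $v^\top\nabla^2g_sv$ by $\tilde O(1/\kappa)$, and it changes the mean negligibly.

Hoeffding's inequality on a net of pairs $(v,w)$ of size $e^{Cd\log d}$ now shows that $\nabla^2g_s(w)$ is within $\tilde O(\kappa^{-1/2})$ of $\mathbb E[s\,\sigma''(w\cdot x)xx^\top]$. This expectation is Lipschitz in $w$. When $D(w)=0$, independence and the evenness of $\sigma''$ show that it equals $\sigma_2\mathbb E[sxx^\top]$. That is $0$ for $\varepsilon$ and $\sigma_2Q$ for $\phi[Q]$.

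(d) Let $\omega_{il}$ be the cosine of the angle between $x_i$ and $x_l$. Define
$$\Gamma_{il}=\mathbb E_{w^0}[\sigma'(w^0\cdot x_i)\sigma'(w^0\cdot x_l)]\,x_i\cdot x_l-b_ib_l .$$
We must show $\|\Gamma/d-\sigma_*^2I\|=O(h)$. The diagonal of $\Gamma/d$ is $\sigma_*^2+\tilde O(d^{-1/2})$. Since $\sigma'$ is odd, its Hermite expansion gives $\Gamma_{il}/d=b_ib_l(\omega_{il}^2-1/d)+O(\omega_{il}^4)$ for $i\ne l$. The remainder matrix has norm $\tilde O(n/d^2)$.

We use Theorem 5.62 of Vershynin (2012). It states that if $z_1,\dots,z_n$ are independent unit vectors in $\mathbb R^N$, with $N\ge n$ and $\mathbb Ez_iz_i^\top=I/N$, then their Gram matrix satisfies
$$\mathbb E\|\mathrm{Gram}-I\|\le C\Big(\log n\cdot\mathbb E\max_i\sum_{l\ne i}(z_i\cdot z_l)^2\Big)^{1/2}.$$
Take $z_i$ to be the normalized traceless part of $x_ix_i^\top$. It is isotropic because the orthogonal group acts irreducibly on traceless symmetric matrices. Here $z_i\cdot z_l=(\omega_{il}^2-1/d)/(1-1/d)$, so the bound is $\tilde O(\sqrt n/d)$. Markov's inequality gives the claim.

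Finally, $b_i=\tau^2\mathbb E\sigma''(\tau G)$ with $\tau^2=|x_i|^2/d$. Replacing $x$ by $P_{U^\perp}x$ changes this function by $O(1/d)$ in $L^2$, and makes it independent of $\varepsilon$ and $\phi[Q]$. Truncation and Hoeffding's inequality give the last two bounds. ∎

By Gaussian concentration, an odd $L$-Lipschitz real function of $w^0$ is typically $\tilde O(L/\sqrt d)$. The next lemma lets us use this when the derivative is controlled only near the sphere.

**Lemma 2.** *Let $\varrho\le1/10$, and let $\Psi$ be an odd $C^1$ map with $\|\nabla\Psi\|\le L$ on $W_{2\varrho}$. There is an odd $C^1$ map $\hat\Psi$ on $\mathbb R^d$, linear in $\Psi$, that is $CL$-Lipschitz and equals $\Psi$ on $W_\varrho$.*

*Proof.* Any $w\in W_{2\varrho}$ is joined to $-w$ by a path of bounded length in $W_{2\varrho}$. Hence $|\Psi|\le CL$ there. Let $\psi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For $w\in W_{1/2}$, let $p(w)$ be the nearest point of the sphere, and put
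$$\hat\Psi(w)=\psi(4D(w))\;\Psi\big(p(w)+\psi(D(w)/\varrho)(w-p(w))\big).$$
Set $\hat\Psi=0$ elsewhere. The inner map is odd, takes values in $W_{2\varrho}$, and has bounded derivative. ∎

## B. Proof of Theorem 1 for infinitely wide networks

Fix data satisfying Lemma 1. In this section $\mathbb E$ averages over a neuron $(a,w^0)$, and $\mathbb E_x$ averages over a fresh sample. Consider the flow
$$\dot w_t=a\nabla g_{r_t}(w_t),\qquad w_0=w^0,\qquad r_t=y-f_t,\qquad f_t(x)=\beta\,\mathbb E[a\sigma(w_t\cdot x)].$$
It is well posed because $\sigma$ and its derivatives are bounded. We have $f_0=0$ and $\dot r=-\mathbf K_tr$, where $\langle s,\mathbf K_ts\rangle_n=\beta\,\mathbb E[a^2|\nabla g_s(w_t)|^2]$.

**Proposition 2.** *On $[0,T]$ we have $\mathbf K_t\succeq\Lambda^{-13}I$, neurons typically stay in $W_{h/2}$, and*
$$A\int_0^T\sup_{W_h}\|\nabla^2g_{r_t}\|\,dt\le2\log d .$$
*The bounds in parts 2 and 3 of Theorem 1 hold for $f_{t_1}$, $\mathbf K_0$ and $\mathbf K_{t_1}$, for some $t_1\in[T-1,T]$.*

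### The reference trajectory

Let $\delta=w_t-w^0$. Since $\frac d{dt}\frac12|r|_n^2=-\beta\,\mathbb E|\dot w|^2$, we have on $[0,T]$
$$|r|_n\le C,\qquad\beta\int\mathbb E|\dot w|^2\,dt\le C,\qquad\mathbb E|\delta|^2\lesssim1/\kappa.\tag{1}$$

Let $P_a$ be the projection onto $V_+$ if $a>0$, and onto $V_-$ otherwise. Put
$$\chi=P_a\delta,\qquad S=\beta\sigma_2\,\mathbb E[a\chi\chi^\top]=S_+-S_-,$$
where $S_\pm\succeq0$ is supported on $V_\pm$. Define a matrix $R$ and a scalar $R_0$, both starting at zero, by
$$Q:=\dot R=H-S-\mu R,\qquad q:=\dot R_0=\mathbb E_xy-\tfrac12\operatorname{tr}S-(\mu+\beta\bar a\sigma_2^2)R_0 .$$
Then $Q=Q_+-Q_-$, with $Q_\pm$ supported on $V_\pm$. By (1), $\|S\|+\int\|\dot S\|\,dt\lesssim1$. Solving these linear equations, and the equation obtained by differentiating $q$, gives
$$\|Q\|+\|R\|+|q|\lesssim1,\qquad|R_0|+\int_0^T|q|\,dt\lesssim1/\kappa.\tag{2}$$

The reference residual, its integral, and its error are
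$$\tilde r=e^{-\mu t}\varepsilon+q+\phi[Q],\qquad\rho=\int_0^t\tilde r\,ds,\qquad \mathsf e=r-\tilde r .$$
Substituting the definitions gives, on the training set,
$$y-\tilde r=\mu\rho+\beta\bar a\sigma_2^2R_0+\tfrac12x^\top Sx.\tag{3}$$

The reference neuron $\tilde w$ and its error $\xi$ are defined by
$$u=a\nabla g_\rho(w^0),\qquad\hat\chi=\chi-P_au,\qquad\tilde w=w^0+u+\hat\chi,\qquad\xi=w-\tilde w=(I-P_a)(\delta-u).$$
Let $Z=\beta\,\mathbb E|\xi|^2$ and $\tilde f(x)=\beta\,\mathbb E[a\sigma(\tilde w\cdot x)]$.

By Lemma 1(d), $\langle b,\rho\rangle_n=\sigma_2R_0+\tilde O(n^{-1/2})$ and $\mathbb E|u|^2\lesssim1/\kappa$. By Lemma 1(b), $u$ is an odd $\tilde O(1)$-Lipschitz function of $w^0$. By Lemma 1(c), the gradient of $u\cdot x_i$ is $\tilde O(\sqrt{d/\kappa})$ on $W_{2/\sqrt\kappa}$. Concentration and Lemma 2 show that typically
$$|u|\lesssim\kappa^{-1/2},\qquad|P_Uu|\lesssim d^{-1/2},\qquad\max_i|u\cdot x_i|\lesssim\kappa^{-1/2}.\tag{4}$$

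Let $[0,t_*]\subset[0,T]$ be the largest interval on which
$$\int_0^t|\mathsf e|_n\,ds+Z+\beta\,\mathbb E|\delta|^3+\frac{|r|_\infty}\kappa+\max_i\mathbb E\min\{1,(\xi\cdot x_i)^2\}\le\nu.\tag{5}$$
The left side is continuous and starts at $\tilde O(1/\kappa)$. Steps 1–5 show that it is $\tilde O(\nu^2)$ on $[0,t_*]$. Hence $t_*=T$.

### Step 1: The blocks of $Q$ keep their signs

Expand $P_a\nabla g_r$ along the segment from $w^0$ to $w$. Use Lemma 1(b) for $\mathsf e$ and Lemma 1(c) for $\tilde r$. By oddness, $P_U\nabla g_r(w^0)$ is typically $\tilde O(d^{-1/2})$. For $\pm a>0$ we get
$$\dot\chi=|a|\sigma_2Q_\pm\chi+\tilde O\Big(d^{-1/2}+\big(|\mathsf e|_n+|q|+\kappa^{-1/2}+|\delta|\big)|\delta|\Big).$$
Put $\Sigma_\pm=\beta\sigma_2^2\,\mathbb E[a^2\chi\chi^\top;\,\pm a>0]\succeq0$. By (1) and (5),
$$\dot Q_\pm=-\mu Q_\pm-\dot S_\pm=-\mu Q_\pm-\Sigma_\pm Q_\pm-Q_\pm\Sigma_\pm+\tilde O(|\mathsf e|_n+|q|+\nu).$$
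Let $\dot N_\pm=-\Sigma_\pm N_\pm$ with $N_\pm(0)=I$. The propagators of this equation are contractions, so
$$Q_\pm=\hat Q_\pm+\tilde O(\nu),\qquad\hat Q_\pm:=e^{-\mu t}N_\pm H_\pm N_\pm^\top\succeq0.\tag{6}$$

### Step 2: Amplification of the neurons

Let $\hat Q=\hat Q_+-\hat Q_-$ and $\Psi_t(w)=\nabla g_{r_t}(w)-\sigma_2\hat Qw$. Let $\lambda_t=\sup_{W_{2h}}\|\nabla\Psi_t\|$. By Lemma 1(b,c), (2), (5) and (6), we have $\int\lambda_t\,dt\lesssim\nu$.

Extend $\Psi_t$ from $W_h$ by Lemma 2, and consider the auxiliary flow
$$\frac{d\hat w}{dt}=a\big(\sigma_2\hat Q\hat w+\hat\Psi_t(\hat w)\big),\qquad\hat w_0=w^0.$$
It is odd in $w^0$, and it equals the true flow as long as it stays in $W_h$. Define
$$M_a(t)=\exp\Big(|a|\sigma_2\int_0^t\operatorname{tr}\hat Q_\pm\,ds\Big)\qquad(\pm a>0).$$
We treat $a>0$. The other sign is symmetric.

*Upper bound.* By Gronwall's inequality, $w^0\mapsto\hat w_t$ is $2M_a$-Lipschitz. Hence typically $|P_a\hat w_t|\lesssim M_a(t)/\sqrt d$. A time grid of polynomial size makes this uniform in $t$.

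Let $\hat\delta=\hat w-w^0$. On $V_+^\perp$, the matrix $a\hat Q$ is negative semidefinite. So for $w^0\in W_h$,
$$\frac d{dt}|(I-P_a)\hat\delta|\le A|\nabla g_r(w^0)|+CA\lambda_t|\hat\delta|.$$
The function $\int|\nabla g_r(w^0)|\,dt$ is $\tilde O(1)$-Lipschitz. Its mean is $\tilde O(\kappa^{-1/2})$ by (1), because $|a\nabla g_r(w^0)|\le|\dot w|+\tilde O(|\delta|)$. Therefore, typically,
$$\sup_{s\le t}|\hat\delta_s|\lesssim\kappa^{-1/2}+M_a(t)/\sqrt d.\tag{7}$$

*Lower bound.* Take two solutions whose initial difference is nonzero and lies in $V_+$. Write their difference as $\Delta_++\Delta_\perp$, with $\Delta_+\in V_+$ and $\Delta_\perp\perp V_+$. Then
$$\tfrac d{dt}|\Delta_+|\ge-CA\lambda_t|\Delta|,\qquad \tfrac d{dt}|\Delta_\perp|\le CA\lambda_t|\Delta| .$$
Since $A\int\lambda_t\,dt=o(1)$, we have $\Delta_+\neq0$ and $|\Delta_\perp|\le|\Delta_+|$ at all times. The same holds for tangent vectors.

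Fix $(I-P_a)w^0$. The map $P_aw^0\mapsto P_a\hat w_t$ is thus injective. Its Jacobian solves $\dot J=(a\sigma_2\hat Q_++O(A\lambda_t))J$, so $\det J\ge M_a/2$. The density of $P_aw^0$ is at most $d^{k/2}$. A change of variables gives
$$\mathbb P\big(|P_a\hat w_t|\le z\mid a\big)\le C(z\sqrt d)^k/M_a(t)\qquad(z>0).\tag{8}$$

*Combining the bounds.* Suppose $M_{\pm A}\le d^{1/2-0.22\gamma}$ up to time $t$. By (7), neurons typically stay in $W_h$, so $\hat w=w$. We have $\mathbb P(a=A)\ge d^{-\gamma/2}/(CA)$. Thus (1) gives
$$\mathbb E\big[|P_aw_t|^2\mid a=A\big]\lesssim d^{\gamma/2}/\kappa .$$
Apply Markov's inequality and (8), and use $d/\kappa\le d^{1/k-\gamma}$:
$$M_{\pm A}\lesssim\big(d^{1+\gamma/2}/\kappa\big)^{k/2}\le d^{1/2-\gamma/4}.$$
This improves the supposition, so by continuity it holds on all of $[0,t_*]$. Consequently
$$\sup_t|\delta_t|\lesssim d^{-\gamma/4}\ \text{ typically},\qquad A\sigma_2\int\operatorname{tr}\hat Q_\pm\,dt\le\tfrac12\log d,\qquad M_a\le d^{|a|/(2A)}.\tag{9}$$
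In particular, $\beta\,\mathbb E|\delta|^3\lesssim d^{-\gamma/4}$. By (6), we also have $\|R\|\le C\sqrt{\log d}$.

### Step 3: The output of the reference network

Let $\pi$ be either the empirical or the Gaussian input distribution. We claim that, in $L^2(\pi)$,
$$\tilde f(x)=\beta\,\mathbb E[a\sigma'(w^0\cdot x)\,u\cdot x]+\tfrac12x^\top Sx+\tilde O(h).\tag{10}$$
Take $s$ of unit norm in $L^2(\pi)$, and put $g(w)=\int s(x)\sigma(w\cdot x)\,d\pi$. The maps $P_U\nabla g$ and $P_U\nabla^2gP_U$ are $\tilde O(1)$-Lipschitz. This follows from Lemma 1(b) in the empirical case and from Cauchy–Schwarz in the Gaussian case. Hence
$$g(\tilde w)=g(w^0+u)+\hat\chi\cdot\nabla g(w^0+u)+\tfrac12\hat\chi^\top\nabla^2g(w^0+u)\hat\chi+\tilde O(|\hat\chi|^3).$$
Multiply by $\beta a$ and average over neurons. We treat the four terms in turn.

- Expand the first term to second order in $u$. The terms of order zero and two are odd in $a$, so they vanish. By (4), the remainder is $\tilde O(\beta\kappa^{-3/2})$. The linear term is the first term of (10).
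- The map $P_U\nabla g(w^0+u)$ is odd and $\tilde O(1)$-Lipschitz in $w^0$. So the second term is $\tilde O(\beta\kappa^{-1/2}d^{-1/2})=\tilde O(h)$.
- By (4) and concentration, $P_U\nabla^2g(w^0+u)P_U$ is typically within $\tilde O(\kappa^{-1/2})$ of $\sigma_2\int s\,P_Uxx^\top P_U\,d\pi$. Replacing $\hat\chi$ by $\chi$ costs $\tilde O(\sqrt{\kappa/d})$. This gives the second term of (10).
- The last term is $\tilde O(d^{-\gamma/4})$ by (1), (4) and (9).

This proves (10). On the training set, Lemma 1(d) shows that the first term of (10) equals
$$\mu\rho+\beta\bar a\langle b,\rho\rangle_nb+\tilde O(h)=\mu\rho+\beta\bar a\sigma_2^2R_0+\tilde O(h).$$
Comparing with (3) yields
$$|\mathsf e-(\tilde f-f)|_n\lesssim h.\tag{11}$$

### Step 4: The energy estimate

Since $P_a\xi=0$,
$$\tfrac12\dot Z=\beta\,\mathbb E[a\,\xi\cdot\nabla g_{\mathsf e}(w)]+\beta\,\mathbb E\big[a\,\xi\cdot(\nabla g_{\tilde r}(w)-\nabla g_{\tilde r}(w^0))\big].$$

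*First term.* It equals $\langle\mathsf e,f-\tilde f+E\rangle_n$, where the Taylor remainder satisfies
$$|E_i|\le C\beta A\,\mathbb E\big[|\xi\cdot x_i|\min\{1,|\xi\cdot x_i|\}\big].$$
Neurons with $|\xi\cdot x_i|\le|\xi|\log d$ contribute $\tilde O(Z)$ to this bound. By Cauchy–Schwarz and (5), the square of the remaining contribution is at most
$$C\beta^2A^2\nu\;\mathbb E\big[(\xi\cdot x_i)^2;\,|\xi\cdot x_i|>|\xi|\log d\big].$$
By Lemma 1(b), its average over $i$ is $\tilde O(\nu Z)$. Thus $|E|_n^2\lesssim\nu Z$. By (11), the first term is at most $-\frac12|\mathsf e|_n^2+\tilde O(h^2+\nu Z)$.

*Second term.* By Lemma 1(c), (1) and (9), it equals
$$\beta\sigma_2\,\mathbb E[a\,\xi^\top Q\delta]+\tilde O\big((|q|+h)\sqrt Z\big).$$
For $\pm a>0$, we have $a\,\xi^\top Q\delta=-|a|\,\xi^\top Q_\mp(\xi+u)$. By (4) and (6), this is at most $\tilde O(\nu|\xi|^2+|\xi|d^{-1/2})$.

Altogether,
$$\dot Z+|\mathsf e|_n^2\lesssim\nu Z+(|q|+h)\sqrt Z+h^2 .$$
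Integrate from $Z(0)=0$, use (2), and absorb the terms containing $\sup Z$. This gives
$$\sup_tZ+\int|\mathsf e|_n^2\,dt\lesssim h^2.\tag{12}$$

### Step 5: Individual samples

Call a neuron *moderate* if $|a|\le\gamma A/5$. By (9), moderate neurons have $M_a\le h^{-1/2}$. The other neurons have total mass at most $2e^{-\gamma^2A^2/50}=2\nu^2$.

Separate sample $i$ from the rest by writing
$$x_i\cdot\nabla g_r(w)=\frac{|x_i|^2}n\,r_i\,\sigma'(w\cdot x_i)+Y_i(w),\qquad Y_i(w)=\frac1n\sum_{l\ne i}r_l\,\sigma'(w\cdot x_l)\,x_l\cdot x_i .$$
On $W_{2h}$,
$$|\nabla Y_i|\lesssim\sqrt d\,(|\mathsf e|_n+|q|+h).$$
For the part of $r$ given by $\mathsf e$, this follows from $\|X\|\le C\sqrt n$ and $|x_l\cdot x_i|\lesssim\sqrt d$. For the part $\tilde r$, it follows from Lemma 1(c) and $|Qx_i|\lesssim1$. The omitted term $l=i$ has size $\tilde O(\sqrt d/\kappa)$.

Extend $Y_i$ by Lemma 2, and compose it with the odd $2M_a$-Lipschitz map $w^0\mapsto\hat w_t$. Concentration, (2) and (12) give, for moderate $a$,
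$$\int\mathbb E\big[|Y_i(w_t)|\;\big|\;a\big]\,dt\lesssim h^{1/2}.$$

Write $f_t(x_i)=F_1+F_2$, where $F_1$ is the contribution of the moderate neurons. Since $\sigma$ is bounded, $|F_2|\lesssim\beta\nu^2$. For some $k_i(t)\ge0$,
$$\dot F_1=k_i(t)\,(y_i-F_2-F_1)+\beta\,\mathbb E[a^2\sigma'(w\cdot x_i)Y_i(w);\ \text{moderate}],\qquad F_1(0)=0.$$
The first term is restoring, so $|F_1|\le|y_i|+\sup|F_2|+\tilde O(\beta h^{1/2})$. Therefore $|r|_\infty/\kappa\lesssim\nu^2$.

Integrating $x_i\cdot\dot w$ now gives
$$\mathbb E\big[|\delta\cdot x_i|\;\big|\;a\big]\lesssim\nu^2\qquad\text{for moderate }a.\tag{13}$$
Since $\xi=\delta-u-\hat\chi$, the bounds (4), (9) and (13) imply $\mathbb E\min\{1,(\xi\cdot x_i)^2\}\lesssim\nu^2$.

All five terms of (5) are now $\tilde O(\nu^2)$. Hence $t_*=T$. The claims of Proposition 2 about $W_{h/2}$ and the Hessian follow from Step 2.

### Step 6: The kernel stays positive definite

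Let $\alpha=\Lambda^{-4}$. Let $\|\cdot\|_\alpha$ be the $L^2$ norm over neurons, conditioned on $a\in[\alpha/2,\alpha]$. This event has probability at least $\alpha/C$.

We have $|\rho|_n\le C(1/\mu+|R_0|+\|R\|)\le C\Lambda$. So Lemma 1(d) gives $\|u\|_\alpha\le C\alpha\Lambda/\sqrt\kappa$. By (12), $\|\xi\|_\alpha\lesssim h/\sqrt\kappa$. By Step 2 and (4), $\|\hat\chi\|_\alpha\lesssim(hd)^{-1/2}\le h/\sqrt\kappa$. Thus
$$\|\delta\|_\alpha\le C\Lambda^{-3}\kappa^{-1/2}.$$

Take $s$ with $|s|_n=1$. Write $s=s'+s''$, where $s''$ consists of the entries larger than $\sqrt\kappa\log d$ in absolute value. By Lemma 1(b),
$$\|\nabla g_{s'}(w)-\nabla g_{s'}(w^0)\|_\alpha\le C\log^2d\;\|\delta\|_\alpha=o(\kappa^{-1/2}).$$
The support $I$ of $s''$ has at most $d/\log^2d$ elements, so $\|X_I\|^2\le Cd$. By (13),
$$\|\nabla g_{s''}(w)-\nabla g_{s''}(w^0)\|_\alpha^2\le\frac{Cd}{n^2}\sum_is_i^2\,\big\|\min\{1,|\delta\cdot x_i|\}\big\|_\alpha^2\lesssim\frac{\nu^2}\kappa .$$
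Lemma 1(d) now gives $\|\nabla g_s(w)\|_\alpha^2\ge\sigma_*^2/(2\kappa)$. Therefore
$$\langle s,\mathbf K_ts\rangle_n\ge\theta\alpha^3/C\ge\Lambda^{-13}.$$

### Step 7: Test error and growth of the kernel

By (2) and (12), there is $t_1\in[T-1,T]$ with $|\mathsf e|_n+|q|\lesssim h$. By (6), $\|Q\|\lesssim\nu$ at that time.

Let $s$ have unit norm in Gaussian $L^2$. Put $\bar s=\mathbb E_xs$ and $g(w)=\mathbb E_x[s\,\sigma(w\cdot x)]$. The odd map $\nabla g(w)-\sigma_2\bar sw$ has Jacobian
$$\mathbb E_x[s\,\sigma''(w\cdot x)(xx^\top-I)]+\big(\mathbb E_x[s\,\sigma''(w\cdot x)]-\sigma_2\bar s\big)I .$$
The first matrix has Frobenius norm at most $C$, by Bessel's inequality. The scalar in the second is $C$-Lipschitz in $w$, and its mean at $w^0$ is $O(d^{-1/2})$. Two applications of the Gaussian Poincaré inequality give
$$\mathbb E|\nabla g(w^0)-\sigma_2\bar sw^0|^2\le C/d.\tag{14}$$

Note that $\mathbb E[a\,w^0\cdot u]=\bar a\langle b,\rho\rangle_n$. By (14), the first term of (10) therefore equals $\beta\bar a\sigma_2^2R_0+\tilde O(h)$ in Gaussian $L^2$. The definitions of $R$ and $R_0$ give
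$$\tilde f=F^*-(q+\mu R_0)-\phi[Q+\mu R]+\tilde O(h).$$

It remains to compare $f$ with $\tilde f$. Let $\zeta=\beta\sigma_2\,\mathbb E[a\,w^0\cdot\xi]$. Since $\|\nabla^2g\|\le C$, the bounds (1), (12) and (14) give
$$\mathbb E_x[s(f-\tilde f)]=\beta\,\mathbb E[a\nabla g(w^0)\cdot\xi]+\tilde O(h)=\bar s\,\zeta+\tilde O(h).$$
The same computation applies to the empirical mean. Indeed, $\|\nabla^2g_{\mathbf 1}\|\le C$, and Lemma 1(d) gives $\mathbb E|\nabla g_{\mathbf 1}(w^0)-\sigma_2w^0|^2\lesssim1/\kappa$. Hence $\langle\mathbf 1,f-\tilde f\rangle_n=\zeta+\tilde O(h)$, and (11) shows that $|\zeta|\lesssim h$. We conclude that
$$\|f_{t_1}-F^*\|_{L^2}\le C\mu\|R\|+\tilde O(\nu)\le C\theta\sqrt{\log d}.$$

Now let $\phi=\phi[H]$. Lemma 1(d) gives $\langle\phi,\mathbf K_0\phi\rangle_n\le C\theta$. By oddness, Lemma 1(c) and (9), typically
$$P_a\nabla g_\phi(w)=\sigma_2H\chi+\tilde O(d^{-1/2}+h|\delta|).$$
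Neurons with $|a|\le1$ are moderate, so they contribute $\tilde O(\kappa/(hd))=\tilde O(h)$ to $S_\pm$. For the others, $a^2\ge|a|$. Therefore
$$\langle\phi,\mathbf K_{t_1}\phi\rangle_n\ge\sigma_2\operatorname{tr}\big(H^2(S_++S_-)\big)-\tilde O(h).$$
Since $S=H-Q-\mu R$, we have $S_\pm=H_\pm+O(\theta\sqrt{\log d})$. This completes the proof of Proposition 2. ∎

## C. Proof of Theorem 1

In this section, $\mathsf p$ denotes a power of $d$ that may change from line to line. Its exponent depends only on $B,k,\sigma,\gamma$. Put $\iota=\eta+m^{-1/2}$. By choosing $C$ large in Theorem 1, we make $\iota$ smaller than any required power of $1/\mathsf p$.

**Sampling the neurons.** Let $\bar w_j(t)$ be the infinite-width trajectory started at $(a_j,w_j^0)$. Given the data, these trajectories are independent. With probability at least $1-1/d$, the following hold.

- Every $\bar w_j$ stays in $W_{h/2}$ on $[0,T]$. This is a union bound over polynomially many neurons.
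- The training outputs and the kernel at $\bar w(t)$ are within $\mathsf p\iota$ of $f_t$ and $\mathbf K_t$ on $[0,T]$. This is Hoeffding's inequality on a time grid.
- The function $f(\cdot,\bar w(t_1))$ is within $\mathsf p\iota$ of $f_{t_1}$ in Gaussian $L^2$. This is Chebyshev's inequality.

**Tracking up to time $T$.** Let $w_j(t)$ interpolate the iterates linearly, with $t=\eta p$. Let $r^m_t$ be the resulting residual. Since $\sigma$ and its derivatives are bounded,
$$\dot w_j=a_j\nabla g_{r^m}(w_j)+O(\mathsf p\eta).$$
Put $\Delta_j=w_j-\bar w_j$, $\Delta^2=m^{-1}\sum_j|\Delta_j|^2$, and $\ell_t=A\sup_{W_h}\|\nabla^2g_{r_t}\|$. By Proposition 2, $\exp\int_0^T\ell_t\,dt\le d^2$.

While $\max_j|\Delta_j|\le\sqrt\iota$, each segment from $\bar w_j$ to $w_j$ lies in $W_h$. Split $r^m=r+(r^m-r)$, as in Step 4. A second-order Taylor expansion gives
$$\frac\beta2\frac d{dt}\Delta^2\le\beta\ell_t\Delta^2-|r^m-r|_n^2+\mathsf p\,(\iota+\Delta^2)\,|r^m-r|_n+\mathsf p\eta\Delta .$$
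Since $\Delta^2\le\iota$, it follows that
$$\frac d{dt}\Delta^2\le(2\ell_t+1/T)\Delta^2+\mathsf p\iota^2 .$$
Thus $\Delta\le\mathsf p\iota$, and hence $|r^m-r|_n\le\mathsf p\iota$.

For each $j$ we then have $\frac d{dt}|\Delta_j|\le\ell_t|\Delta_j|+\mathsf p\iota$. So $\max_j|\Delta_j|\le\mathsf p\iota<\sqrt\iota/2$. By continuity, these bounds hold on all of $[0,T]$.

**Convergence.** At any iterate with $\mathbf K(w^p)\succeq\frac14\Lambda^{-13}I$, Taylor's theorem gives
$$|r^m_{\eta(p+1)}|_n\le\big|(I-\eta\mathbf K(w^p))\,r^m_{\eta p}\big|_n+\mathsf p\eta^2|r^m_{\eta p}|_n\le\big(1-\tfrac18\eta\Lambda^{-13}\big)|r^m_{\eta p}|_n.\tag{15}$$
By tracking and Proposition 2, $\mathbf K(w^p)\succeq\frac12\Lambda^{-13}I$ for all $p\le p_1:=\lfloor t_1/\eta\rfloor$. Also $|r_{t_1}|_n\le Ce^{-\Lambda^2/2}\le\iota$. So the residual at step $p_1$ is at most $\mathsf p\iota$.

The kernel is $\mathsf p$-Lipschitz in the norm $\max_j|w_j|$. It therefore remains at least $\frac14\Lambda^{-13}I$ on a ball of radius $1/\mathsf p$ around $w^{p_1}$. Each step moves a neuron by at most $\mathsf p\eta|r^m|_n$. By (15), the total movement after step $p_1$ is at most $\mathsf p\iota$ as long as the iterates remain in this ball. Hence they never leave it.

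So (15) holds for every $p$, and the iterates converge. This is part 1. The limit $w^\infty$ is within $\mathsf p\iota$ of $\bar w(t_1)$. Its function and its kernel are therefore within $\mathsf p\iota$ of $f_{t_1}$ and $\mathbf K_{t_1}$. Parts 2 and 3 follow from Proposition 2. ∎

## D. Proof of Proposition 1

Let $\mathcal H$ be the $N$-dimensional space of functions $\phi[Q]$ with $\operatorname{tr}Q=0$. The projection of $F^*$ onto $\mathcal H$ has squared norm
$$\tfrac12\big(\|H\|_F^2-(\operatorname{tr}H)^2/d\big)\ge\tfrac12(1-2k/d)\|H\|_F^2 .$$
The orthogonal group acts irreducibly on $\mathcal H$. After the random rotation, the second moment of this projection is therefore a multiple of the identity.

Condition on the inputs, which are independent of the rotation. The projection of $\hat f$ onto $\mathcal H$ then lies in a fixed subspace of dimension at most $n$. In expectation, the orthogonal complement of this subspace contains at least a fraction $1-n/N$ of the squared norm above. ∎
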